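# Connectivity jamming game with unknown attack category: a fully polynomial approximation scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An authority that scans a network for a jammer seldom knows what the jammer is after. Liu, Garnaev and Trappe gave an explicit equilibrium for a stochastic scanning game in which the category of the attack is known. This paper removes that assumption. Each player has one of finitely many private types, one node is scanned per time slot, and both players may learn from the play. We give a deterministic algorithm that finds the value and optimal strategies up to an additive error of ε times the largest one-slot cost. Its running time is polynomial in the input length and 1/ε, for any number of types and for continuation probabilities arbitrarily close to, but below, one. Approximation cannot be avoided: with two attack categories, the value has no closed form in algebraic, exponential and logarithmic functions, and computing it to exponential accuracy is #P-hard. For a known category, we correct one case of the original solution and extend it to several scanners and node-dependent parameters.

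## 1. INTRODUCTION

The node that a jammer prefers to attack depends on his goal. A node that is critical for connectivity may carry little traffic, and a busy node may be easy to bypass. A defender who does not know the goal has to infer it from failed attempts. The jammer, in turn, may approach an unattractive node in order to mislead her.

In [1], scanning is modeled as a zero-sum stochastic game. A jammer who finds his target being scanned hides, pays a hiding cost, and may try again. The main theorem of [1] gives stationary equilibrium strategies when the attack category is known. An unknown category is handled by a single choice between the known-category strategies, and learning by the authority is left for future work. In [2], uncertainty about the attack type is treated by a Bayesian game. In [3], a scanner updates its belief about the presence of an intruder. In [4], fictitious play is used to identify the type of a jammer.

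This paper treats the game of [1] with private information and with no restriction on the strategies. The contributions are the following.

(1) The main result, Theorem 2, is an additive fully polynomial approximation scheme for the value and for both players' strategies. It covers one scanner and finitely many, arbitrarily correlated types on both sides, provided that the jammer knows his own hiding costs.

(2) Theorem 3 shows that the form of this result cannot be improved. With two categories in the cost model of [1], there is no closed formula. Also, 1/ε cannot be replaced by log(1/ε) in the running time unless every #P function is computable in polynomial time.

(3) For a known category, Theorem 1 gives an explicit solution with any number of scanners and with node-dependent hiding costs and continuation probabilities. It corrects part (a) of Theorem 1 of [1].

Section 2 reviews earlier work, and Section 3 defines the game. Section 4 treats a known category, and Section 5 proves the main result. Section 6 gives the lower bounds. Section 7 contains two examples, and Section 8 concludes.

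## 2. RELATED WORKS

Security games with complete information are commonly solved by equalizing the attacker's payoff over a set of targets [5]. In [6], several resources are allowed on both sides, and in [7], one player is constrained by a polymatroid. Theorem 1 uses the same equalizing idea, as does [1]. Recent polynomial-time algorithms for concurrent stochastic games [8] concern a publicly observed state, so they do not cover private types.

Our model is an absorbing game with incomplete information on both sides. Ziliotto [9] proved that such games have a limit value and raised the question of computing it. For discounted repeated games with private types, the closest algorithms are the linear programs of Li and Shamma [10] and of Li, Langbort and Shamma [11]. Their size is exponential in a horizon that grows as the discount factor approaches one. Methods based on beliefs [9,12] approximate a function on a simplex whose dimension grows with the number of types. We know of no earlier polynomial bound for the present game.

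Some special structure is necessary for such a bound. Consider a repeated game with $K$ types on one side, payoffs in $[-1,1]$ and discount factor $\gamma$. Its normalized value is within $O(\sqrt{K(1-\gamma)})$ of the concave envelope of the non-revealing value [13,14]. That envelope has no additive fully polynomial approximation scheme unless P = NP [15, Theorem 4.1]. The structure used here is that play continues only when both players select the same node.

Several of our tools are borrowed. Sparse strategies are obtained by sampling, as in [16,17]. Multiplicative weights are played against best responses, as in [18], and exponentially many weights are stored in groups, as in [19]. The new steps are a sampling bound that does not depend on the horizon and a compression of time that gives the opponent no useful new option. Section 6 uses a quantitative version of Mills' perturbation argument [20]. For other problems, Mayberry [21] found a value function with infinitely many kinks, and [22] proved #P-hardness of optimal transport from a product distribution.

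## 3. FORMULATION OF THE PROBLEM

### 3.1. Types and costs

The nodes are $[n]=\{1,\dots,n\}$, with $n\ge2$. The authority has a type $a\in\mathcal A$, for example her private knowledge of the topology. The jammer has a type $k\in\mathcal K$, for example his attack category. Both sets are finite. The pair $\theta=(a,k)$ is drawn once from a known distribution $\pi$ with positive marginals, and each player is told only his or her own type.

In each slot the authority scans a node $i$ and, simultaneously, the jammer selects a node $j$.

- If $i\ne j$, the attack succeeds. The jammer pays $\lambda^\theta_{ij}\ge0$, and the game ends.
- If $i=j$, the jammer hides and pays $C_i^k\ge0$. Play continues with probability $\gamma_i^\theta\in[0,1)$. Otherwise chance stops it.

The authority maximizes the expected total payment, and the jammer minimizes it. The players remember their own moves and see that play continues. They do not observe payments.

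The game of [1] has one type on each side, $C_i=C_h$, $\gamma_i=\gamma$ and $\lambda_{ij}=\bar\lambda_j$. There $\bar\lambda_j$ is the Fiedler value or the throughput that remains when node $j$ is removed.

### 3.2. Strategies and value

Play continues only after equal moves. Hence a pure strategy of a type is a *schedule*, that is, an infinite sequence of nodes. For schedules $x$ of the authority and $y$ of the jammer, let $\tau$ be the first slot with $x_\tau\ne y_\tau$. The expected payment is

$$u^\theta(x,y)=\sum_{t<\tau}\Gamma_tC^k_{x_t}+\Gamma_\tau\lambda^\theta_{x_\tau y_\tau},\qquad \Gamma_t=\prod_{r<t}\gamma^\theta_{x_r},\tag{1}$$

where the last term is absent if $\tau=\infty$.

A strategy $\mu=(\mu_a)$ or $\nu=(\nu_k)$ assigns to each type a probability distribution on schedules. This includes every randomized rule that depends on the history. The payoff is

$$U(\mu,\nu)=\sum_{a,k}\pi_{ak}\,u^{ak}(\mu_a,\nu_k).$$

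Schedules form a compact space on which (1) is continuous. By the minimax theorem, the game has a value $V$ and both players have optimal strategies. A strategy is *ε-optimal* if it guarantees $V$ up to ε against every strategy of the opponent.

## 4. THE STOCHASTIC GAME WITH A KNOWN CATEGORY

In this section only, each player has one type, and the authority scans a set of exactly $s$ nodes, where $1\le s<n$. An attack on an unscanned node $j$ costs $\lambda_j$. At a scanned node $j$, the jammer hides, with parameters $C_j$ and $\gamma_j$. Put

$$H_i=\frac{C_i}{1-\gamma_i},\quad \bar v=\min_i\max\{\lambda_i,H_i\},\quad \Delta_i(v)=C_i+\gamma_iv-\lambda_i,\quad r_i(v)=\frac{v-\lambda_i}{\Delta_i(v)}.$$

For $v\le\bar v$, the sets $I^+(v)=\{i:\lambda_i<v\}$ and $I^-(v)=\{i:H_i<v\}$ are disjoint. Let

$$F^+(v)=\sum_{i\in I^+(v)}r_i(v),\qquad F^-(v)=\sum_{i\in I^-(v)}\bigl(1-r_i(v)\bigr).$$

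**Theorem 1.** *The value of the game is*

$$V=\max\{v\le\bar v:\ F^+(v)\le s,\ F^-(v)\le n-s\}.\tag{2}$$

*A stationary strategy of the authority is optimal if its marginal scanning probabilities satisfy*

$$p_i\ge r_i(V)\ \text{ on } I^+(V),\qquad p_i\le r_i(V)\ \text{ on } I^-(V),\tag{3}$$

*and such a strategy exists. At least one of the following cases holds, and each gives an optimal stationary strategy $q$ of the jammer.*

*(a) If $V=\bar v$, he selects a node that attains the minimum defining $\bar v$.*

*(b) If $F^+(V)=s$, he selects $i\in I^+(V)$ with probability proportional to $1/\Delta_i(V)$.*

*(c) If $F^-(V)=n-s$, he selects $i\in I^-(V)$ with probability proportional to $1/|\Delta_i(V)|$.*

*Proof.* Write $\Delta_i(v)=(v-\lambda_i)+(1-\gamma_i)(H_i-v)$. On $I^+(v)$ we have $\lambda_i<v\le H_i$, so $\Delta_i>0$, and $r_i\in(0,1]$ increases with $v$. On $I^-(v)$ we have $H_i<v\le\lambda_i$, so $\Delta_i<0$, and $1-r_i\in(0,1]$ increases with $v$. Each term of $F^\pm$ starts from zero when its node enters the sum. Thus $F^\pm$ are continuous, nondecreasing, and zero for small $v$. So (2) is well defined, and one of the three cases holds.

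From now on, evaluate everything at $V$. Since $F^+\le s\le n-F^-$, some $p\in[0,1]^n$ with sum $s$ satisfies (3). Every such vector is a convex combination of indicator vectors of $s$-element sets.

By Shapley's theorem [23], it suffices to show that $p$ and $q$ guarantee $V$ in the one-slot game with continuation value $V$. In that game, a scanned set $S$ and a node $j$ give the payoff $\lambda_j+\Delta_j\mathbf 1[j\in S]$.

By (3), $\lambda_j+\Delta_jp_j\ge V$ on $I^+\cup I^-$. At every other node, both $\lambda_j$ and $C_j+\gamma_jV$ are at least $V$. So $p$ guarantees $V$.

In case (a), both of these numbers are at most $V$ at the selected node. In the other cases, $\lambda_j+\Delta_jr_j=V$ on the support of $q$. Hence the payoff of $q$ against $S$ is

$$V+\sum_{j:\,q_j>0}q_j\Delta_j\bigl(\mathbf 1[j\in S]-r_j\bigr).$$

In case (b), the sum is a positive multiple of $|S\cap I^+|-s\le0$. In case (c), it is a positive multiple of $|I^-\setminus S|-(n-s)\le0$. □

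Take the parameters of [1], with $C_h/(1-\gamma)<\lambda_1<\dots<\lambda_n$. Theorem 1(a) of [1] states that $V=\lambda_1$. By (2), this holds if and only if

$$\sum_{i\ge2}\frac{\lambda_i-\lambda_1}{\lambda_i-C_h-\gamma\lambda_1}\ge1.\tag{4}$$

Condition (4) always fails for $n=2$. When it holds, its summands are upper bounds on the $p_i$, whereas [1, Equation (13)] gives them as lower bounds.

## 5. THE STOCHASTIC GAME WITH AN UNKNOWN CATEGORY

We return to the game of Section 3, with one scanner. Costs are scaled so that no one-slot cost exceeds one.

**Theorem 2.** *Let the game of Section 3 have rational data of total binary length $L$, with all $\lambda^\theta_{ij}$ and $C^k_i$ in $[0,1]$. Let $0<\varepsilon<1$. There is a deterministic algorithm, running in time polynomial in $L$ and $1/\varepsilon$, that returns*

*(a) a number within $\varepsilon$ of $V$;*

*(b) an $\varepsilon$-optimal strategy for each player.*

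*The polynomial is the same for all numbers of nodes and types, all priors, and all continuation probabilities in $[0,1)$.*

In particular, the time is polynomial in $\log(1/(1-\gamma))$, although play may last about $1/(1-\gamma)$ slots. The strategies are returned as lotteries, of polynomial description length, over schedules with polynomially many constant runs. The jammer also uses a random switch, described next.

### 5.1. Reduction to a terminal game

A *terminal game* has the same types, moves and stopping rule as before. Its only payment is $A^\theta_{ij}\in[0,1]$, where $(i,j)$ is the pair of moves in the last slot. Thus $i=j$ exactly when chance stops the play.

**Proposition 1.** *Let a terminal game have rational data of length $L$ and value $v$, and let $1/\delta\ge2$ be an integer. In time polynomial in $L$ and $1/\delta$, one can find a number within $11\delta$ of $v$ and a strategy of the maximizer that guarantees $v-11\delta$.*

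Exchanging the players and replacing $A_{ij}$ by $1-A_{ji}$ gives another terminal game. So the proposition also provides a strategy for the minimizer.

*Proof of Theorem 2 from Proposition 1.* We may assume that $1/\varepsilon$ is an integer. A jammer who selects nodes independently and uniformly ends the game within two slots on average. He therefore pays at most 2 against any schedule, and $V\le2$.

Put $\kappa=\varepsilon/8$ and $\tilde\gamma_i^\theta=\gamma_i^\theta(1-\kappa C^k_i)$. Let $\tilde u$ and $\tilde V$ be the payoff and the value with these continuation probabilities. Clearly $\tilde u\le u$.

Conversely, add the following switch to any strategy of the jammer. Whenever play continues after he hides at node $i$, he changes forever to uniform play with probability $\kappa C_i^k$. In the original game, his expected cost before the switch is $\tilde u$. The probability of a switch is at most $\kappa\tilde u$, by (1). So his total cost is at most $(1+2\kappa)\tilde u$, and

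$$\tilde V\le V\le(1+2\kappa)\tilde V\le\tilde V+\varepsilon/2.$$

An $\varepsilon/4$-optimal strategy of the authority in the modified game is therefore ε-optimal in the original game. The same holds for the jammer once the switch is added, because $(1+2\kappa)(\tilde V+\varepsilon/4)\le V+\varepsilon$.

Finally, $\kappa\tilde u$ is the payoff of the terminal game with continuation probabilities $\tilde\gamma$ and

$$A^\theta_{ii}=\frac{\kappa C_i^k}{1-\tilde\gamma_i^\theta},\qquad A^\theta_{ij}=\kappa\lambda^\theta_{ij}\quad(i\ne j).$$

These numbers lie in $[0,1]$, since $1-\tilde\gamma^\theta_i\ge\kappa C_i^k$. Apply Proposition 1 for both players with $\delta=\varepsilon^2/352$, so that $11\delta/\kappa=\varepsilon/4$. □

In the rest of this section, $u$, $U$ and $\gamma$ refer to a terminal game. The maximizer has types $a\in\mathcal A$. We call nodes *letters* and finite sequences of nodes *words*. The number of occurrences of the letter $i$ in a word $h$ is $c_i(h)$.

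### 5.2. A few schedules suffice

Choose an integer $N=O(\delta^{-2}\log(n/\delta))$ such that $2\sqrt{2\ln(2Nn^2)/N}\le\delta$.

**Lemma 1.** *The maximizer can guarantee $v-\delta$ with a strategy in which each type uses at most $N$ schedules.*

*Proof.* We use the following standard bound [24, Lemmas 26.2 and 26.8]. Suppose that a class of $[0,1]$-valued functions has at most $G$ different restrictions to any $N$ points. Then, for $N$ independent identically distributed points,

$$\mathbb E\sup_f\Bigl(\mathbb Ef-\frac1N\sum_{r=1}^Nf(x^r)\Bigr)\le2\sqrt{\frac{2\ln G}{N}}.\tag{5}$$

Let $\mu$ be optimal, and let $\hat\mu_a$ be the empirical distribution of $N$ independent samples from $\mu_a$. It suffices to prove, for each $\theta=(a,k)$, that

$$\mathbb E\sup_y\bigl(u^\theta(\mu_a,y)-u^\theta(\hat\mu_a,y)\bigr)\le\delta.\tag{6}$$

Indeed, averaging (6) with the weights $\pi_\theta$ shows that some sample has the required guarantee.

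Fix $\theta$. Represent chance by independent positive integers $\xi_i$ with $\Pr(\xi_i>c)=(\gamma^\theta_i)^c$: chance stops the play at the $\xi_i$-th meeting at node $i$. A supremum of expectations is at most the expectation of the supremum, so we may fix $\xi$ in proving (6).

Cut each sampled schedule at the first slot in which some letter $i$ has occurred $\xi_i$ times. Its payoff against $y$ depends only on the cut word. No cut word is a proper prefix of another. We count the possible vectors of the $N$ payoffs as $y$ varies.

Let $h$ be the longest prefix of $y$ that is also a prefix of a cut word. Let $S$ be the set of samples whose cut words begin with $h$. Any two such sets are nested or disjoint, so there are fewer than $2N$ of them. The set $S$ determines the payoffs of all samples outside $S$, because each of those disagrees with $y$ inside $h$.

For the samples in $S$ there are two cases. If $h$ is the longest common prefix of their cut words, the next letter of $y$ determines their payoffs. This gives at most $n$ vectors. Otherwise they all continue with one letter $i$, while $y$ continues with some $j\ne i$. This gives at most $n(n-1)$ vectors. Hence $G\le2Nn^2$, and (5) gives (6). □

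### 5.3. A few blocks suffice

The schedules of Lemma 1 may change nodes exponentially often before chance is likely to stop the play. We replace them by schedules made of long constant blocks. Where two schedules separate, however, a move must not be prolonged: the opponent could follow it for one slot and then exploit his knowledge of the next move. The following grid leaves room for such single moves.

Put $M=N|\mathcal A|$ and

$$g_0=0,\qquad g_{r+1}=g_r+\max\{1,\lfloor\delta g_r\rfloor\},\qquad \Lambda=\{g_r+f:\ r\ge0,\ f=0,\dots,M-1\}.$$

For an integer $c\ge0$, let $c^+$ be the least $g_r$ with $g_r\ge c$. Then $c\le c^+\le(1+\delta)c$.

Define the *expansion* $e(w)$ of a word recursively. The empty word expands to itself. The word $e(wi)$ is $e(w)$ followed by one *block*: the least positive number of copies of $i$ that brings the total count of $i$ into $\Lambda$. A block that starts from count $c$ has length 1 or length at most $\delta c$.

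Suppose that the players have met $c$ times at node $i$ and then spend at most $\delta c$ further slots there. With $z=(\gamma_i^\theta)^c$, the unconditional probability that chance stops the play in these further slots is at most

$$z(1-z^\delta)\le\delta z\ln(1/z)\le\delta.\tag{7}$$

For $z=0$ the probability is zero.

Let $B=2^L/\delta$ and $D=n\,|\Lambda\cap[0,B]|$. Since $g_{r+1}\ge(1+\delta/2)g_r$, we have $D=O(nM\delta^{-1}\log B)$, which is polynomial. If $|w|=D$, some letter occurs more than $B$ times in $e(w)$. Every continuation probability is at most $1-2^{-L}$, so

$$\Pr(\text{play survives } e(w))\le(1-2^{-L})^B\le\delta\qquad\text{for } |w|=D.\tag{8}$$

A *block schedule* is a schedule $e(w)111\cdots$ with $w\in[n]^D$. We identify it with $w$.

**Lemma 2.** *The maximizer can guarantee $v-4\delta$ using only block schedules.*

*Proof.* Let $\mathcal X$ be the set of all schedules used by all types in Lemma 1, so $|\mathcal X|\le M$. A word $h$ is a *fork* if two members of $\mathcal X$ begin with $h$ and continue with different letters. Each member of $\mathcal X$ has at most $M-1$ forks among its prefixes.

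*Step 1: rounding.* For each prefix $h$ of a member of $\mathcal X$, define a word $h^*$. The empty word is unchanged, and $(hi)^*$ is $h^*$ followed by a *piece* of $m$ copies of $i$, where:

- $m=1$ if $h$ is a fork;
- $m=(c+1)^+-c^+$ otherwise, where $c$ counts the occurrences of $i$ in $h$ that do not directly follow a fork.

A piece may be empty. If $m\ge2$, then $m\le\delta c$.

Suppose that $f$ occurrences of $i$ in $h$ directly follow a fork and $c$ do not. Then $c_i(h^*)=c^++f$. Therefore

$$c_i(h^*)\in\Lambda,\qquad c_i(h)\le c_i(h^*)\le(1+\delta)c_i(h).\tag{9}$$

So each $x\in\mathcal X$ yields an infinite concatenation of blocks $x^*$. If two schedules separate after a fork $h$, their images separate after $h^*$ with the same two letters.

*Step 2: the effect on chance.* Fix $\theta$. When both players follow a word, the *outcome* is either the node at which chance stops the play or the event that play survives the word. We claim that the outcome distributions of $h$ and $h^*$ are within $\delta$ in total variation.

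Let $\Gamma_t$ be the probability of reaching slot $t$ of $h$, and let that slot hold the $r$-th occurrence of $i$. By (9), the $r$-th occurrence of $i$ in $h^*$ lies inside $(h_1\cdots h_t)^*$. It is preceded by $r-1$ copies of $i$ and by at most $(1+\delta)c_l(h_1\cdots h_{t-1})$ copies of each other letter $l$. So it is reached with probability at least $\Gamma_t^{1+\delta}$. Chance stops the play there with probability at least

$$(1-\gamma^\theta_i)\Gamma_t^{1+\delta}=(\Gamma_t-\Gamma_{t+1})\Gamma_t^\delta.$$

Similarly, play survives $h^*$ with probability at least $\Gamma_{|h|+1}^{1+\delta}$. These numbers are also lower bounds for the corresponding probabilities under $h$. Their sum is an upper Riemann sum, so

$$\sum_{t\le|h|}(\Gamma_t-\Gamma_{t+1})\Gamma_t^\delta+\Gamma_{|h|+1}^{1+\delta}\ge\int_0^1z^\delta\,dz\ge1-\delta.$$

This proves the claim. Consequently, a play that follows $h$ and then ends with a pair $i\ne j$ has a payoff within $\delta$ of a play that follows $h^*$ and ends with the same pair.

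*Step 3: the opponent's options.* We show that for every schedule $y'$ there is a schedule $y$ with

$$|u^\theta(x^*,y')-u^\theta(x,y)|\le2\delta\qquad\text{for all } x\in\mathcal X \text{ and all }\theta.\tag{10}$$

If $y'=x_0^*$ for some $x_0\in\mathcal X$, take $y=x_0$. For $x\ne x_0$, apply Step 2 at the fork that separates them. For $x=x_0$, apply it to longer and longer prefixes.

Otherwise, choose $x_0\in\mathcal X$ such that $x_0^*$ has the longest common prefix with $y'$. The first disagreement lies in a piece $i^m$ produced by a prefix $hi$ of $x_0$. Thus $y'$ begins with $h^*i^rj$, where $0\le r<m$ and $j\ne i$. Take $y=hj111\cdots$. There are three cases for $x$.

- The schedule $x$ does not begin with $h$. Then it separates from $x_0$ at an earlier fork $h_0$. The pairs $(x,y)$ and $(x^*,y')$ separate after $h_0$ and $h_0^*$, respectively, with the same letters. Step 2 applies.
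- The schedule $x$ begins with $hl$, and $h$ is a fork. Then $m=1$ and $r=0$. Also $l\ne j$, by the choice of $x_0$. The two plays end with $(l,j)$ after $h$ and $h^*$, respectively. Step 2 applies.
- The schedule $x$ begins with $h$, and $h$ is not a fork. Then $x$ continues with $i$. The two plays end with $(i,j)$ after $h$ and $h^*i^r$, respectively. If $r>0$, then $r<m\le\delta c_i(h^*)$. So (7) adds at most $\delta$ to the error of Step 2.

This proves (10). Hence replacing each $x$ by $x^*$ in the strategy of Lemma 1 guarantees $v-3\delta$. By (8), replacing everything after the first $D$ blocks by $111\cdots$ loses at most a further $\delta$. □

### 5.4. The algorithm

Fix a strategy $\mu$ on block schedules and a type $k$ of the minimizer. A word $w$ with $|w|\le D$ is *heavy* if the words of $[n]^D$ that begin with $w$ have probability at least $\delta$ under $\sum_a\pi(a|k)\mu_a$. There are at most $(D+1)/\delta$ heavy words, and every prefix of a heavy word is heavy. A *candidate* is a schedule $e(w)ij111\cdots$ with $w$ heavy and $i,j\in[n]$.

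**Lemma 3.** *Some candidate minimizes $\sum_a\pi(a|k)u^{ak}(\mu_a,y)$ over all schedules $y$, up to an error $\delta$.*

*Proof.* Given $y$, let $w$ be the longest heavy word such that $e(w)$ is a prefix of $y$. Let $i$ be the next letter of $y$. If $|w|=D$, any candidate built on $w$ has a cost within $\delta$ of that of $y$, by (8).

Let $|w|<D$. A block schedule whose word does not begin with $wi$ disagrees with $e(w)i$. Against it, $y$ and every candidate $e(w)ij111\cdots$ have the same payoff. If $wi$ is not heavy, the remaining block schedules have probability less than $\delta$, and we are done.

If $wi$ is heavy, then $y$ leaves the last block of $e(wi)$ after at least one slot, with some letter $j\ne i$. Take the candidate $e(w)ij111\cdots$. Against the remaining block schedules, both it and $y$ first disagree inside that block, with the pair $(i,j)$. By (7), the payoffs differ by at most $\delta$. □

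*Proof of Proposition 1.* Let $T=nD/\delta^2$. For each type $a$, give every $w\in[n]^D$ the initial weight 1. In rounds $t=1,\dots,T$, do the following.

1. Let $\mu_a^t$ be proportional to the current weights of type $a$.
2. For each $k$, evaluate all candidates against $\mu^t$ to within $\delta$. Let $y_k^t$ have the least computed cost.
3. Multiply the weight of $w$ for type $a$ by $1+\delta\varphi_a^t(w)$, where $\varphi_a^t(w)\in[0,1]$ is within $\delta$ of $\sum_k\pi(k|a)u^{ak}(w,y^t_k)$.

Return the strategy $\bar\mu=T^{-1}\sum_t\mu^t$. Also return, to within $\delta$, the number $\bar U=T^{-1}\sum_tU(\mu^t,y^t)$.

*Accuracy.* For gains in $[0,1]$ and $\delta\le1/2$, the multiplicative weights bound [25, Theorem 2.5] gives, for every $a$ and $w$,

$$\sum_t\mathbb E_{\mu^t_a}\varphi^t_a\ \ge\ \sum_t\varphi_a^t(w)-\delta T-\frac{\ln (n^D)}{\delta}\ \ge\ \sum_t\varphi_a^t(w)-2\delta T.$$

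Average over $a$ according to $\pi$, and over $w$ according to the strategy of Lemma 2. The rounding on the two sides costs $2\delta$ per round. Hence $\bar U\ge v-8\delta$.

By Lemma 3 and the accuracy of Step 2, $\mu^t$ guarantees at least $U(\mu^t,y^t)-3\delta$. So $\bar\mu$ guarantees at least $\bar U-3\delta\ge v-11\delta$. No strategy guarantees more than $v$, so also $\bar U\le v+3\delta$.

*Running time.* For any schedule $y$, the words $w$ with $|w|\le D$ for which $e(w)$ is a prefix of $y$ form a chain. Let $\mathcal T$ consist of the empty word and the chains of all responses chosen so far. It is a tree with at most $1+DT|\mathcal K|$ vertices.

Partition $[n]^D$ into *cells*. Each word of length $D$ in $\mathcal T$ is a cell. For $w\in\mathcal T$ with $|w|<D$ and $wi\notin\mathcal T$, the words beginning with $wi$ form a cell. There are at most $n|\mathcal T|$ cells.

In a cell of the second kind, every block schedule begins with $e(wi)$, and this prefix already disagrees with every response so far. So all payoffs against these responses are constant on the cell. We round once per cell, and store one weight per cell and type. A new response only refines the partition.

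The size of each cell is a known power of $n$, so the probability of any prefix can be computed exactly. The heavy words are then found by a search from the empty word. To evaluate a candidate, add its chain to $\mathcal T$ temporarily and sum over the cells.

Every schedule involved has at most $D+3$ constant runs. The finite run lengths have $O(D)$ bits, because a block adds one to a count or at most doubles it. The payoff of a pair of such schedules is a sum of $O(D)$ terms formed from entries of $A$ and powers of the $\gamma_i^\theta$. Repeated squaring, with polynomially many bits of precision, evaluates it to within $\delta$. Each weight is a product of at most $T$ rationals of polynomial length. Thus the whole computation takes polynomial time. □

This completes the proof of Theorem 2.

## 6. LIMITS OF EXACT SOLUTION

Consider the following games within the cost model of [1]. The authority has one type, and $C_h=\gamma=1/2$. The jammer has category 1 with probability $\rho$ and category 2 otherwise. Jamming node $j$ costs $\eta d_j$ in category 1 and nothing in category 2, where $d\in[0,1]^n$ and $0<\eta<1$. Denote the value by $V(\rho,\eta)$.

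**Theorem 3.**

*(a) For $n=2$ and $d=(0,1)$, the function $V(\rho,\eta)$ is not first-order definable in the ordered field of real numbers with exponentiation. In particular, it is not given by finitely many cases built from arithmetic operations, roots of polynomials, exponentials and logarithms.*

*(b) Given $n$, rational $d,\rho,\eta$, and an integer $R$ in unary, computing $V(\rho,\eta)$ to within $2^{-R}$ is #P-hard under polynomial-time Turing reductions.*

The proof uses the first-order term of $V$ in $\eta$. For a schedule $y$ with independent uniform letters, put

$$X(y)=\Bigl(1-\frac1n\Bigr)\sum_{t\ge1}(2n)^{1-t}d_{y_t}.$$

Let $Q$ be the quantile function of $X$. Define

$$\Phi(\rho)=\int_0^\rho Q(z)\,dz=\min_{0\le\chi\le1,\ \mathbb E\chi=\rho}\mathbb E[\chi X]=\max_{0\le c\le1}\bigl(\rho c-\mathbb E\max\{c-X,0\}\bigr).\tag{11}$$

The minimum is attained by selecting the lowest $\rho$-fraction of $X$, and the maximum by a $\rho$-quantile $c$.

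**Lemma 4.** *Let $v_0=1/(2n-1)$, let $T\ge1$ be an integer, and let $0<\eta\le(2n)^{-2T}$. Then*

$$\Bigl|\frac{V(\rho,\eta)-v_0}{\eta}-\Phi(\rho)\Bigr|\le3\cdot2^{-T}.$$

*Proof.* By (1), category 2 pays $u_0$ and category 1 pays $u_0+\eta b$, where

$$u_0(x,y)=\sum_{t\ge1}2^{-t}\,\mathbf 1[x_1\cdots x_t=y_1\cdots y_t],\qquad b(x,y)=2^{1-\tau}d_{y_\tau}.$$

For uniform $x$, the mean of $u_0(x,y)$ is $v_0$, and the mean of $b(x,y)$ is $X(y)$.

Replace $b$ by zero when $\tau>T$, and change $X$ and $\Phi$ accordingly. This changes each of $V/\eta$ and $\Phi$ by at most $2^{-T}$. It remains to prove the estimate with error $2^{-T}$ for the truncated quantities, in which $b$ and $X$ depend on the first $T$ letters only.

Suppose that one player draws the first $T$ letters from a probability vector $\omega'$ and continues uniformly. The mean of $u_0$ against any schedule is then the entry of $J\omega'$ indexed by that schedule's first $T$ letters, where

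$$J(x,y)=\sum_{t\le T}2^{-t}\,\mathbf 1[x_1\cdots x_t=y_1\cdots y_t]+2^{-T}v_0\mathbf 1[x=y],\qquad x,y\in[n]^T.$$

Each indicator matrix is positive semidefinite, and the one with $t=T$ is the identity. So $J$ is symmetric, with all eigenvalues at least $2^{-T}$. For the uniform vector $\omega$, every entry of $J\omega$ equals $v_0$.

Let $f$ be a function on $[n]^T$ with values in an interval of length one. The vector $J^{-1}(f-\mathbb Ef)$ has sum zero, and its $\ell_1$-norm is at most $(2n)^T$. Therefore $\omega_f=\omega-\eta J^{-1}(f-\mathbb Ef)$ is a probability vector, with

$$J\omega_f=v_0-\eta(f-\mathbb Ef),\qquad\|\omega_f-\omega\|_1\le(2n)^{-T}\le2^{-T}.\tag{12}$$

Let the authority use $\omega_f$ with $f=-\max\{c-X,0\}$, where $c$ is optimal in (11). Since $f\le0$, category 2 pays at least $v_0+\eta\mathbb Ef$. Since $X-f\ge c$, category 1 pays at least $v_0+\eta(c+\mathbb Ef-2^{-T})$. The average is at least $v_0+\eta(\Phi-2^{-T})$.

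For the jammer, let $\chi$ be optimal in (11). Given his category, he draws $y\in[n]^T$ so that $y$ is uniform overall and $\Pr(\text{category }1\mid y)=\chi(y)$. Put $f(x)=\mathbb E_y[\chi(y)b(x,y)]$, so that $\mathbb Ef=\Phi$. By (12), he can change $y$ with probability at most $2^{-T}$ so that its overall distribution becomes $\omega_f$. He then continues uniformly. Against any $x$, he pays at most

$$v_0-\eta\bigl(f(x)-\Phi\bigr)+\eta\bigl(f(x)+2^{-T}\bigr)=v_0+\eta\bigl(\Phi+2^{-T}\bigr).\qquad\square$$

*Proof of Theorem 3.* (a) Here $X=\frac12\sum_t4^{1-t}\sigma_t$, with independent fair bits $\sigma_t$. The $2^m$ choices of the first $m$ bits confine $X$ to disjoint closed intervals, each of probability $2^{-m}$. So $Q$ jumps at every dyadic rational in $(0,1)$. The convex function $\Phi$ therefore fails to be differentiable on a countably infinite set.

By Lemma 4, $\Phi(\rho)=\lim_{\eta\downarrow0}(V(\rho,\eta)-v_0)/\eta$. If $V$ were definable, then $\Phi$ and this set would be definable too. By Wilkie's theorem [26], every definable subset of the line is a finite union of points and intervals. This is a contradiction.

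(b) Counting the perfect matchings of a simple graph is #P-hard [27]. Let a graph have edges $e_1,\dots,e_m$ and vertices $1,\dots,m'$. Put $P=m+m'$, $n=2m+P$ and $\beta=2n$. The network has $P$ *blank* nodes with $d_j=0$. Its other nodes are the pairs $(l,\sigma)\in[m]\times\{0,1\}$, with

$$d_{(l,\sigma)}=2l\,\beta^{-1}+\sigma\sum_{\alpha\in e_l}\beta^{-(m+\alpha-l+1)}.$$

Write $Y=X/(1-1/n)=\sum_t\beta^{1-t}d_{y_t}$ in base $\beta$. A letter $y_t=(l,\sigma)$ adds $2l$ to digit $t$. It also adds $\sigma$ to digit $t+m+\alpha-l$ for each $\alpha\in e_l$. These two offsets are distinct and lie between $1$ and $P-1$. So every digit is at most $2m+P=n$, and no carries occur.

The integer $Z$ formed by the first $P$ digits depends only on $y_1,\dots,y_P$. Since $n/(\beta-1)\le2/3$,

$$Z\le\beta^PY\le Z+2/3.\tag{13}$$

Let $Z_0$ have the digits $2,4,\dots,2m$, followed by $m'$ ones. By induction on $t$, the first $m$ digits of $Z$ agree with $Z_0$ exactly when $y_t=(t,\sigma_t)$ for all $t\le m$ and some bits $\sigma_t$. These letters add to digit $m+\alpha$ the degree of vertex $\alpha$ in the edge set $\{e_t:\sigma_t=1\}$. A non-blank letter adds at least 2 to its own digit. By a second induction, the remaining digits all equal 1 exactly when $y_{m+1},\dots,y_P$ are blank and all degrees equal 1. Hence

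$$\bigl|\{y\in[n]^P:Z(y)=Z_0\}\bigr|=P^{m'}\cdot(\text{number of perfect matchings}).\tag{14}$$

List the $n^P$ values of $Z$, with multiplicity, as $Z_{(1)}\le Z_{(2)}\le\cdots$. By (11) and (13),

$$\frac{(n\beta)^P}{1-1/n}\Bigl(\Phi\bigl(rn^{-P}\bigr)-\Phi\bigl((r-1)n^{-P}\bigr)\Bigr)\in\bigl[Z_{(r)},\,Z_{(r)}+2/3\bigr].$$

Knowing the left side to within $1/7$ determines the integer $Z_{(r)}$. By Lemma 4, this needs at most two evaluations of $V$, with $T$, $R$ and the lengths of $\rho$ and $\eta$ polynomial in $P$. The endpoint values $\Phi(0)=0$ and $\Phi(1)=\mathbb EX$ are explicit. Two binary searches over $r$ now give the multiplicity of $Z_0$. By (14), this gives the number of perfect matchings. □

## 7. NUMERICAL EXAMPLES

*A known category.* Let $n=2$, $s=1$, $\lambda=(2,3)$ and $C_h=\gamma=1/2$. Theorem 1(a) of [1] gives the value 2. In our Theorem 1, case (c) applies, and $F^-(V)=1$ becomes $3V^2-18V+23=0$. Thus $V=3-2/\sqrt3\approx1.845$. As a direct check, the stationary strategy $q=(3/4,1/4)$ already keeps the jammer's cost at most $13/7$.

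*An unknown category.* Let $n=2$, $C_h=3$ and $\gamma=2/3$. Take two equally likely categories with costs $(0,4)$ and $(4,0)$. If category 1 is known, Theorem 1 gives the value $9/2$ and the scanning strategy $(3/4,1/4)$. Category 2 is symmetric.

With the category unknown, the value is 3. The authority guarantees it by scanning uniformly in the first slot and, after a meeting at node $i$, playing optimally against category $i$. A jammer who starts at his cheap node then pays at least $\frac12(3+\frac23\cdot\frac92)=3$. One who starts at the other node pays at least $7/2$. The jammer pays at most 3 on average by starting at his cheap node and then playing his known-category strategy.

Now let the authority choose once, by any lottery, between the two known-category strategies, as in Section 5 of [1]. A jammer who always selects his cheap node pays $9/2$ when her choice matches his category and $9/10$ otherwise. So she guarantees at most $27/10$, which is strictly below the value.

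## 8. CONCLUSIONS

The scanning game of [1] remains tractable when the attack category is unknown, and even when both players hold private information. With one scanner, the value and near-optimal strategies can be computed in time polynomial in the input length and the inverse additive error. A second category already rules out a closed formula and makes exponential accuracy #P-hard.

The polynomial in Theorem 2 has a high degree, which we have not tried to reduce. Several scanners are covered only when the category is known. Whether Theorem 2 extends to several scanners remains open.
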